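\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kmin}{k_{\mathrm{min}}}

\title{A short proof of the stopping time bounds\\ for search via noisy paired comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a point in a $d$-dimensional cube is to be located from noisy reports of which of two items lies nearer to it. Canal, Massimino, Davenport, and Rozell proposed asking equiprobable queries along the direction of largest posterior variance, and bounded the expected number of queries needed to bring the posterior covariance determinant below a threshold. We give a short proof of their theorem with all of its constants. One elementary moment inequality supplies every density estimate that is required, and one convex potential replaces the martingale analysis. Beyond calculus, the proof uses two textbook facts: marginals preserve log-concavity, and Gaussians maximize entropy. It also closes a gap in the original treatment of the final query and saves a factor of order $d$ in the noise term of the query complexity.
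\end{abstract}

\section{Introduction}

We revisit the problem of \emph{pairwise search}, in which a user's taste is an unknown point of $\R^d$ and each comparison of two items is a noisy test of which side of a hyperplane contains that point. The \emph{equiprobable, max-variance} (EPMV) strategy of Canal, Massimino, Davenport, and Rozell~\cite{canal} cuts across the direction in which the posterior is widest, at the position where the two answers are equally likely. Their main result \cite[Theorem~3.4]{canal} bounds the expected time at which the posterior covariance determinant first becomes small.

The underlying idea is that every query removes a predictable amount of entropy. Two obstacles stand between this idea and the theorem. First, the stopping rule concerns covariance, so entropy and covariance must be compared. Second, progress slows as the posterior contracts, and the last query may overshoot the target. The proof in~\cite{canal} meets the first obstacle by combining two reverse entropy inequalities from the literature. For the second it proves a two-sided bound on entropy increments, verifies an optional stopping theorem, solves a recursion over a grid of thresholds, and lets the mesh of the grid vanish.

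\emph{Our contribution is a complete proof of the same theorem that needs none of these steps.} We measure progress by entropy, but bound the total progress by the \emph{height} of the posterior density. A short induction on dimension shows that this height is bounded as long as the search continues, and an equiprobable query can at most double it. The entropy therefore obeys a deterministic bound up to and including the last query. The rest is a tangent line inequality and a finite telescoping sum.

\section{Background}

\subsection{Observation model}

The preference point $W$ is uniform on $[-\frac12,\frac12]^d$, where $d\ge2$. Query $i$ has a normal vector $a_i\in\R^d$, a threshold $b_i\in\R$, and a noise constant $k_i\in[0,\infty)$, all determined by the earlier responses $Y^{i-1}=(Y_1,\dots,Y_{i-1})$. Its response $Y_i\in\{0,1\}$ satisfies
\[
P(Y_i=1\mid W,Y^{i-1})=f\bigl(k_i(a_i^TW-b_i)\bigr),\qquad f(x)=\frac1{1+e^{-x}}.
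\]
Randomized schemes are covered by conditioning on their seed. Any function of $Y^i$ takes finitely many values, so no integrability questions arise at fixed times.

Write $p_i$ for the posterior density after $i$ responses, $\Sigma_i$ for its covariance matrix, and $\abs{\Sigma_i}$ for the determinant of that matrix, called the \emph{posterior volume}. Bayes' rule reads
\begin{equation}\label{eq:bayes}
p_{i+1}(w)=p_i(w)\,\frac{P(Y_{i+1}\mid w,Y^i)}{P(Y_{i+1}\mid Y^i)}.
\end{equation}
Recall that $p\ge0$ is \emph{log-concave} if $p(tx+(1-t)y)\ge p(x)^tp(y)^{1-t}$ for all $x,y$ and $0<t<1$. The prior, $f$, and $1-f$ are log-concave. Hence each $p_i$ is log-concave, bounded, and supported on the cube.

\subsection{Related work}

The closest work is~\cite{canal}, which contains the only earlier proof of the theorem known to us and follows the style of Burnashev and Zigangirov~\cite{burnashev}. We keep its use of entropy and its Markov inequality argument for the information gain (Proposition~\ref{prop:gain}). The doubling bound $p_{i+1}\le2p_i$ also occurs there, inside the proof of the increment estimate \cite[Lemma~A.2]{canal}. That paper imports the entropy inequalities of~\cite{marsiglietti,bobkov} and two density bounds found in~\cite{lovasz}. Lemma~\ref{lem:height} takes the place of all four.

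Estimates of the kind in Lemma~\ref{lem:height} are classical, and what we offer is a brief derivation with adequate constants. The one-dimensional case appears in~\cite{lovasz}. The general case is an explicit form of the well-known $O(\sqrt n)$ bound on isotropic constants, recalled for instance in the proof of \cite[Lemma~3.4]{mnt}. The moment inequality we use is that of ``new better than used'' distributions in reliability theory~\cite{barlow}, and the study of log-concave functions through moments along rays is familiar from Ball~\cite{ball}. Far stronger bounds now exist: Klartag and Lehec~\cite{klartag} proved the slicing conjecture, a sharp entropy bound was announced in~\cite{openai}, and Kipp and Milman~\cite{kipp} gave a short proof of slicing by optimal transport. Our proof needs none of this machinery.

Rescaling a process by the reciprocal of its drift is the \emph{variable drift} method of~\cite{karp,mitavskiy,johannsen}. See~\cite{lengler} for a survey and~\cite{buzdalov} for a version that accounts for overshoot. We prove the instance that we need directly.

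\section{Query selection}

We first relate posterior volume to the height and the entropy of the posterior, and then state the guarantee for EPMV. All proofs appear in the supplementary material. They rely on the following two facts about a bounded, compactly supported probability density $p$ on $\R^n$ with covariance $\Sigma$.
\begin{itemize}
\item[(F1)] If $p$ is log-concave and $H$ is a subspace, then the marginal $y\mapsto\int_{H^\perp}p(y+z)\,dz$ is log-concave on $H$ (Pr\'ekopa~\cite{prekopa}).
\item[(F2)] $-\int p\log_2p\le\frac12\log_2\bigl((2\pi e)^n\abs{\Sigma}\bigr)$ \cite[Theorem~8.6.5]{cover}.
\end{itemize}

\subsection{Bounding the posterior density}

A log-concave density with a large covariance determinant cannot have a tall peak:

\begin{lemma}\label{lem:height}
Let $p$ be a bounded, compactly supported, log-concave probability density on $\R^n$ with covariance $\Sigma$. Then for every $x\in\R^n$,
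\[
p(x)^2\abs{\Sigma}\le(n+1)!\,.
\]
When $n=1$, the right side can be replaced by $1$.
\end{lemma}

The case $n=1$ will show that each query is informative, and the case $n=d$ will limit the total information collected before stopping.

\subsection{Information theoretic framework}

Let $Z_i=\int p_i\log_2p_i$ be the negative posterior entropy. The cube has unit volume, so $Z_0=0$ and, by Jensen's inequality, $Z_i\ge0$. Fact (F2) becomes
\begin{equation}\label{eq:gauss}
\abs{\Sigma_i}^{1/d}\ge\frac{2^{-2Z_i/d}}{2\pi e}.
\end{equation}
Taking logarithms in \eqref{eq:bayes} and averaging over $(W,Y_{i+1})$ for a fixed history $y^i$ identifies the expected increase of $Z_i$ as the \emph{information gain},
\begin{equation}\label{eq:drift}
I_i\coloneqq\E[Z_{i+1}-Z_i\mid y^i]=H(Y_{i+1}\mid y^i)-H(Y_{i+1}\mid W,y^i)\le1,
\end{equation}
where $H$ denotes Shannon entropy in bits. These relations hold for every query scheme.

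\subsection{The equiprobable, max-variance strategy}

An EPMV scheme takes $a_{i+1}$ to be an eigenvector for the largest eigenvalue of $\Sigma_i$, and chooses $b_{i+1}$ so that $P(Y_{i+1}=1\mid Y^i)=\frac12$. As in~\cite{canal}, we assume that all of its queries satisfy $k_i\norm{a_i}\ge\kmin>0$. For $0<c<1$ define
\[
L_{c,k}(\sigma)=(1-c)\Bigl(1-h_b\Bigl(f\Bigl(\frac{ck\sigma}2\Bigr)\Bigr)\Bigr),
\qquad
l(x)=L_{c,\kmin}\Bigl(\frac{2^{-x/d}}{\sqrt{2\pi e}}\Bigr),
\]
where $h_b$ is the binary entropy function. The function $t\mapsto1-h_b(f(t))$ is even, vanishes at $0$, and strictly increases with $\abs t$. Thus $L_{c,\kmin}$ is increasing, and $l$ is continuous and decreasing on $\R$ with values in $(0,1)$.

\begin{prop}\label{prop:gain}
Under EPMV, $I_i\ge L_{c,\kmin}\bigl(\abs{\Sigma_i}^{1/(2d)}\bigr)$ for all $i\ge0$.
\end{prop}

We can now state the theorem of Canal et al., with a sharper intermediate bound that comes out of the proof.

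\begin{theorem}\label{thm:main}
For $\varepsilon>0$ let $T_\varepsilon=\min\{i\ge0:\abs{\Sigma_i}^{1/d}<\varepsilon\}$, and set
\[
\tau_1=\frac d2\log_2\frac1{2\pi e\varepsilon},\qquad
\tau_2=\frac d2\log_2\frac{e^2c_d}{2\varepsilon},\qquad
c_d=\frac{e^2d^2}{4\sqrt2\,(d+2)}.
\]
Every query scheme satisfies $\E[T_\varepsilon]\ge\tau_1$. If $\tau_2\ge0$, then for every $0<c<1$, EPMV satisfies
\begin{equation}\label{eq:main}
\E[T_\varepsilon]\le\int_0^{\tau_2+1}\frac{dx}{l(\min\{x,\tau_1\})}
\le\tau_2+\frac{\tau_2+1}{l(\tau_2)}-\frac1{l(\tau_2)}\int_0^{\tau_2}l(x)\,dx.
\end{equation}
\end{theorem}

The conditions on $c$ and $\tau_2$ lose nothing. For $c\in\{0,1\}$ we have $l\equiv0$, and the upper bound is vacuous. The condition $\tau_2\ge0$ is implicit in~\cite{canal}, whose proof takes a positive threshold. When it fails, $T_\varepsilon=0$ because $\abs{\Sigma_0}^{1/d}=\frac1{12}<\varepsilon$, while the last expression in \eqref{eq:main} becomes negative for large $\varepsilon$.

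The intermediate bound has a simple explicit consequence.

\begin{corollary}\label{cor:order}
If $\tau_2\ge0$, then EPMV satisfies
\[
\E[T_\varepsilon]\le(\tau_2+1)\Bigl(2+\frac{256}{\varepsilon\kmin^2}\Bigr).
\]
\end{corollary}

For $\varepsilon\le1$ we have $\tau_2=O(d\log(d/\varepsilon))$. Up to the logarithm, the noise term is therefore linear in $d$, whereas the corresponding term in \cite[Theorem~3.5]{canal} is quadratic.

\section{Discussion}

Working with the height of the posterior also settles a delicate point. In~\cite{canal}, the term $\tau_2+1$ is obtained by applying the one-bit bound \eqref{eq:drift} to the step that crosses the threshold. The time just before a crossing is not a stopping time, so this does not follow from \eqref{eq:drift} alone. For example, a walk from $0$ whose steps are $0$ or $2$ with equal probability has drift $1$, yet it always crosses the level $\frac12$ by landing at $2>\frac12+1$. In our proof the extra bit comes from $p_{i+1}\le2p_i$, which holds on every sample path.

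Any improvement of Lemma~\ref{lem:height} passes directly through the argument. For instance, \cite[Corollary~1.2]{kipp} gives $p(x)^2\abs\Sigma\le2^n$. For $\varepsilon\le2$ this allows $\frac d2\log_2(2/\varepsilon)$ in place of $\tau_2$ in the first bound of \eqref{eq:main} and in Corollary~\ref{cor:order}, removing the remaining $\log d$.

\clearpage
\appendix
\section{Supplementary material}

\subsection{Proof of Lemma~\ref{lem:height}}

\begin{proof}
The quantity $p(x)^2\abs\Sigma$ is invariant under affine changes of variables, so we may assume that $x=0$, that $\Sigma$ is the identity, and that $M\coloneqq p(0)>0$. Let $X$ have density $p$; its mean need not vanish. For a unit vector $\theta$ put
\[
m_j=m_j(\theta)=\int_0^\infty r^jp(r\theta)\,dr.
\]
For $r,s>0$, apply log-concavity at the points $r\theta$ and $s\theta$ of the segment $[0,(r+s)\theta]$ and multiply the two inequalities. This gives $M\,p((r+s)\theta)\le p(r\theta)\,p(s\theta)$. Multiplying by $jr^{j-1}$ and integrating over $r,s>0$ yields
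\begin{equation}\label{eq:moment}
Mm_j\le j\,m_0\,m_{j-1}\qquad(j\ge1).
\end{equation}

Suppose $n=1$. For $\theta=\pm1$, the variable $X_\theta=\max\{\theta X,0\}$ satisfies
\[
M^2\Var X_\theta=M^2m_2-(Mm_1)^2\le2m_0(Mm_1)-(Mm_1)^2\le m_0^2.
\]
Since $X=X_1-X_{-1}$, the triangle inequality for standard deviations gives $M=M\sqrt{\Var X}\le m_0(1)+m_0(-1)=1$.

For $n\ge2$ we use induction. The marginal of $p$ on $\theta^\perp$ is log-concave by (F1) and has identity covariance. Its value at the origin is $\int_\R p(r\theta)\,dr\ge m_0$, so $m_0^2\le n!$. Two applications of \eqref{eq:moment} now give
\[
M^2m_{n+1}\le(n+1)\,n\,m_0^2\,m_{n-1}\le n\,(n+1)!\,m_{n-1}.
\]
Integrate over the unit sphere. By polar coordinates, $m_{n-1}$ integrates to $1$ and $m_{n+1}$ integrates to $\E\norm X^2\ge\Tr\Sigma=n$. Hence $M^2\le(n+1)!$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gain}}

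\begin{proof}
Condition on $Y^i$, and let $\sigma$ be the standard deviation of $X=k_{i+1}(a_{i+1}^TW-b_{i+1})$. The largest eigenvalue of $\Sigma_i$ is at least $\abs{\Sigma_i}^{1/d}$, so $\sigma\ge\kmin\abs{\Sigma_i}^{1/(2d)}$. By (F1) and Lemma~\ref{lem:height}, the density of $X$ is at most $1/\sigma$, and hence $P(\abs X\ge c\sigma/2)\ge1-c$. The response is equiprobable, so \eqref{eq:drift} gives
\[
I_i=\E\bigl[1-h_b(f(X))\bigr]\ge(1-c)\bigl(1-h_b(f(c\sigma/2))\bigr)\ge L_{c,\kmin}\bigl(\abs{\Sigma_i}^{1/(2d)}\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $T=T_\varepsilon$ and $T\wedge N=\min\{T,N\}$. The event $\{i<T\}$ is determined by $Y^i$. Thus for any function $\Phi$ with $\Phi(0)=0$ and any integer $N\ge1$, telescoping gives
\begin{equation}\label{eq:telescope}
\E\Phi(Z_{T\wedge N})=\sum_{i=0}^{N-1}\E\Bigl[\mathbf 1_{\{i<T\}}\E\bigl[\Phi(Z_{i+1})-\Phi(Z_i)\mid Y^i\bigr]\Bigr].
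\end{equation}

\medskip\noindent\textbf{Lower bound:} We may assume that $T<\infty$ almost surely. By \eqref{eq:gauss}, $Z_T>\tau_1$. Using $Z_i\ge0$, and then \eqref{eq:telescope} with $\Phi(z)=z$ and $I_i\le1$, we obtain
\[
\tau_1P(T\le N)\le\E Z_{T\wedge N}\le\E[T].
\]
Letting $N\to\infty$ proves the claim for every scheme.

\medskip\noindent\textbf{Upper bound:} Since $d/(d+2)\ge\frac12$ and $e^4>32\sqrt2$, we have $(e^2c_d/2)^d\ge(2d)^d\ge(d+1)!$. For $i<T$, equiprobability in \eqref{eq:bayes} and Lemma~\ref{lem:height} therefore give
\[
p_{i+1}\le2p_i\le2\sqrt{(d+1)!/\varepsilon^d}\le2^{\tau_2+1}.
\]
Together with $Z_0=0$, this shows that on every sample path
\begin{equation}\label{eq:cap}
Z_{T\wedge N}\le\tau_2+1.
\end{equation}

For $i<T$ we also have $\abs{\Sigma_i}^{1/d}\ge\varepsilon=2^{-2\tau_1/d}/(2\pi e)$. Combining this with \eqref{eq:gauss} and Proposition~\ref{prop:gain} gives $I_i\ge l(\min\{Z_i,\tau_1\})$. Define
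\[
\Phi(z)=\int_0^z\frac{dx}{l(\min\{x,\tau_1\})}.
\]
Because $l$ is positive and decreasing, $\Phi$ is increasing and convex. It lies above its tangent at $Z_i$, so for $i<T$,
\[
\E\bigl[\Phi(Z_{i+1})-\Phi(Z_i)\mid Y^i\bigr]\ge\Phi'(Z_i)\,I_i\ge1.
\]
Now \eqref{eq:telescope} and \eqref{eq:cap} yield $\E[T\wedge N]\le\E\Phi(Z_{T\wedge N})\le\Phi(\tau_2+1)$. Monotone convergence gives the first inequality in \eqref{eq:main}.

Finally, $\tau_1\le\tau_2$, and $l(\tau_2)\le l(x)\le1$ on $[0,\tau_2]$. Hence
\[
\Phi(\tau_2+1)\le\frac1{l(\tau_2)}+\int_0^{\tau_2}\Bigl(1+\frac{1-l(x)}{l(x)}\Bigr)dx
\le\frac1{l(\tau_2)}+\int_0^{\tau_2}\Bigl(1+\frac{1-l(x)}{l(\tau_2)}\Bigr)dx,
\]
and the right side equals the last expression in \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:order}}

\begin{proof}
The first bound in \eqref{eq:main} is at most $(\tau_2+1)/l(\tau_1)$, and $l(\tau_1)=L_{c,\kmin}(\sqrt\varepsilon)$. As in~\cite{canal}, the standard inequality $h_b(u)\le2\sqrt{u(1-u)}$ gives $h_b(f(t))\le1/\cosh(t/2)\le8/(8+t^2)$. Taking $c=\frac12$ and $t=\kmin\sqrt\varepsilon/4$, we get
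\[
\frac1{l(\tau_1)}\le2\Bigl(1+\frac8{t^2}\Bigr)=2+\frac{256}{\varepsilon\kmin^2}.\qedhere
\]
\end{proof}

\end{document}
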